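# Forging Bit-Exact Training Traces under Sequential Floating-Point Summation

Claude

*Autonomous unpublished manuscript*

## Abstract

A data forging attack supplies an execution trace that attributes a model to data it was not trained on. The strictest countermeasure is to replay the trace deterministically and tolerate no error. We prove that this verifier can be defeated when gradients are accumulated sequentially in floating point and the adversary chooses the mini-batches and their internal order.

Under nondegeneracy conditions measured by a number $\kappa$, we construct a trace of valid examples that leads from a given initialisation to a given model, bit for bit. The learning rate is constant, and most floating-point values in a range inverse polynomial in $\kappa$ work. The batch size is polynomial in $\kappa$. Neither grows with the precision $p$, which must be at least of order $\log\kappa$. The trace has length linear in $p$ and is found in time polynomial in $\kappa$ and $p$.

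We verify the conditions on 8-bit images with one-hot labels for logistic regression and, outside a null set of weights, for tanh networks of any depth. A variant covers ReLU networks under a further checkable condition. The results are asymptotic and do not give a practical attack on `float32` training.

## 1 Introduction

Rules on the use of personal and copyrighted data can be enforced only if one can establish what a model was trained on. One proposal is for the owner to disclose the initialisation and the mini-batches, so that a verifier can repeat the training [6]. This is evidence of provenance only if it is hard to produce a second such record for the same model from other data.

**Data Forging.** The attacks in [2, 3, 4] replace a mini-batch by another with a similar gradient and rely on the verifier to mistake the difference for hardware noise. Suliman et al. [1] measured both quantities and found the difference to be typically orders of magnitude larger. They also showed that exact gradient matches exist over the reals, and conjectured that finding one with valid pixels and one-hot labels is infeasible. Baluta et al. [5] argued that the verifier should accept no error at all. Recent auditing systems implement such bit-exact replay [11, 12].

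These findings suggest that a verifier is safe if it checks that every example is valid and that every bit agrees. However, the hardness evidence concerns a single step between two fixed checkpoints. A verifier who knows the initialisation and the released model has no independent knowledge of the checkpoints between them. We ask whether an entire trace can be forged against this verifier.

**Privacy Implications.** A bit-exact forgery lets an owner deny a correct membership claim, or claim exact unlearning, without altering the released model. Lowering the error threshold cannot expose it, since there is no error to detect.

**Contributions.** All our bit-exact results assume that a fixed fraction of each batch is summed from left to right, in an order chosen by the adversary. They need a small learning rate, a large batch and enough precision, as quantified in (1).

1. We forge bit-exact traces in time polynomial in the precision and in a condition number of the instance, for most learning rates in the admissible range (Proposition 1).
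2. We bound this condition number explicitly for logistic regression (Proposition 2). We show that it is finite outside a null set for fully connected tanh networks with at least three classes, hidden widths at least two and enough pixels (Proposition 3).
3. We treat ReLU networks under a steerability condition. There every step but the last uses a single example (Proposition 4).
4. Near a nondegenerate minimum, and given a full-rank gradient covariance along training, we delete any small fraction of a dataset using only the retained examples with their original labels (Proposition 5).

The main new ingredient is Lemma 4. It shows that the orderings of one mini-batch can control the low-order bits of all the weights separately.

## 2 Background

### 2.1 Execution Traces

A model has parameters $\theta\in\mathbb R^P$. An example $z=(x,y)$ has loss $\ell_z$, gradient $g_z$ and Hessian $H_z$. For images, an example is *valid* if $x\in\{0,\frac1{255},\dots,1\}^d$ and $y$ is one of $n$ classes. Our classifiers use cross-entropy with the last logit fixed at zero. For two classes this is the usual sigmoid output.

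A mini-batch $B=(z_1,\dots,z_b)$ is an ordered list, with repetitions allowed. We write $g_B,H_B$ for averages over $B$, and $g_q,H_q$ for averages under a probability vector $q$. In real arithmetic, one step of SGD is
$$\Phi_B(\theta)=\theta-\eta g_B(\theta).$$
An execution trace lists the batches and the resulting checkpoints. Norms are Euclidean or operator norms unless stated otherwise.

### 2.2 Reproduction Errors

Floating-point addition is not associative, so two machines that add in different orders obtain different checkpoints. Deterministic replay removes this error by fixing the order. We model it as follows.

Let $\mathbb F_p$ be the binary floating-point numbers with $p$-bit significands, without overflow or underflow. Let $u=2^{-p}$, and let $\mathrm{fl}$ round each coordinate to nearest. One step has three parts.

1. A deterministic routine returns $\hat g_z(\theta)\in\mathbb F_p^P$, which depends only on $z$ and $\theta$.
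2. The sum $\hat g_{z_1}+\dots+\hat g_{z_b}$ is evaluated with a fixed placement of parentheses, rounding after each addition. Call the result $\hat S$.
3. The next checkpoint is $\hat\Phi_B(\theta)=\mathrm{fl}\big(\theta-\mathrm{fl}(\eta\,\mathrm{fl}(\hat S/b))\big)$.

We call the implementation *$\kappa$-sequential* on a set of parameters if the first $\lceil b/\kappa\rceil$ terms are added from left to right and $\|\hat g_z-g_z\|\le\kappa u$ on that set. A plain accumulation loop has this form. So does splitting the batch into a few contiguous chunks with one loop each. The errors of the gradient routine are otherwise arbitrary.

### 2.3 Data Forging

Single-step forging asks for a batch $B'\ne B$ with $\Phi_{B'}(\theta)\approx\Phi_B(\theta)$. Dixit et al. [9] bound the volume of such replacements, and Hui et al. [10] extend the bounds to several consecutive steps. These results show that random sampling is unlikely to forge. They do not limit an adversary who computes the batches.

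## 3 Trace Forging Threat Model

The adversary may cite examples from a finite *pool* $Z$ of valid examples. To delete a set $U$ from the record, it uses a pool disjoint from $U$.

> **Algorithm 1: The bit-exact forging game.**
>
> *Given:* an implementation, parameters $\theta_0,\theta^*\in\mathbb F_p^P$, a pool $Z$, a batch size $b$, a length $T$, and a power of two $\eta_0$.
>
> 1. The adversary outputs one learning rate $\eta\in\mathbb F_p\cap[\eta_0,2\eta_0)$ and batches $B_0,\dots,B_{T-1}$ of size $b$.
> 2. The verifier rejects if any example lies outside $Z$.
> 3. The verifier computes $\theta_{t+1}=\hat\Phi_{B_t}(\theta_t)$ for every $t<T$.
> 4. The verifier accepts if and only if $\theta_T=\theta^*$.

The adversary chooses neither endpoint and needs no access to the true trace. Compared with the game in [1], the threshold is zero and the intermediate checkpoints are free.

## 4 Can a Bit-Exact Trace Be Forged?

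Let $\mathcal G(\theta)$ be the convex hull of $\{g_z(\theta):z\in Z\}$. Call a pair $(z,i)$ *inactive* if the coordinate $g_{z,i}$ vanishes identically within distance $1/\kappa$ of $\theta^*$, and *active* otherwise. For example, a black pixel gives inactive pairs.

**Definition 1 (Regular instance).** Let $\kappa\ge\max(2,P,|Z|)$ be an integer. The instance $(Z,\theta_0,\theta^*)$ is *$\kappa$-regular* if the following hold.

- **(A1) Route.** There is a $\kappa$-Lipschitz path $\gamma$ with $\|\gamma\|\le\kappa$, $\gamma(0)=\theta_0$, and $\gamma(\tau)=\theta^*$ for $\tau\ge\kappa$. For almost every $\tau\ge0$ and every $\theta$ within $1/\kappa$ of $\gamma(\tau)$, we have $\|g_z(\theta)\|\le\kappa$ for all $z$, and $\mathcal G(\theta)$ contains the ball of radius $1/\kappa$ about $-\dot\gamma(\tau)$.
- **(A2) Curvature.** Within $1/\kappa$ of $\theta^*$, each $H_z$ has norm at most $\kappa$ and is $\kappa$-Lipschitz. Some probability vector $q$ satisfies $g_q(\theta^*)=0$ and $H_q(\theta^*)\succeq I/\kappa$.
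- **(A3) General position.** We have $|\theta_i^*|\ge1/\kappa$ for all $i$, and $\|H_z(\theta^*)e_i\|\ge1/\kappa$ for every active pair.

The target need not minimise the true training loss. If the pool contains each of its images with every label, we can weight the labels by the model's own predictions. The mean gradient is then zero and the mean Hessian is the Fisher information matrix.

**Proposition 1 (Bit-exact trace forging).** *There is an absolute constant $c$ with the following property. Let the instance be $\kappa$-regular, and let the implementation be $\kappa$-sequential within $1/\kappa$ of the route. Suppose that*
$$\eta_0\le\kappa^{-c},\qquad b\ge\eta_0^{-10},\qquad p\ge3\log_2b, \tag{1}$$
*and that $T\ge4\kappa p/\eta_0$. Then, for all but a $1/\kappa$ fraction of the learning rates in $\mathbb F_p\cap[\eta_0,2\eta_0)$, there are batches that Algorithm 1 accepts. Given $\gamma$ and $q$, a randomised adversary finds such a rate and batches in expected time polynomial in $b$ and $T$.*

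Time counts arithmetic operations, evaluations of derivatives, and linear programs in $|Z|$ variables. For the smallest admissible $1/\eta_0$, $b$ and $T$, it is polynomial in $\kappa$ and $p$. The proof is in Appendices A.1–A.3.

For fixed $Z$, $b$ and $P\ge2$, linear growth in $p$ is optimal. Traces of length $T$ reach at most $2^p|Z|^{bT}$ models, whereas a fixed box contains at least of order $2^{Pp}$ representable ones.

### 4.1 How Close Can the Choice of Batches Get?

The adversary first follows the route to a small ball around $\theta^*$. It then plans backwards, choosing batches whose inverse steps stay in that ball. Run forwards, the same steps are contractions, so the replay converges geometrically to the plan.

Rounding stops this convergence. Each step adds an error of about one unit in the last place, and the remaining distance is bounded only by $\kappa^{O(1)}u/\eta$. A ball of that radius holds exponentially many representable models, as a function of $P$. Repeating the attack until it happens to hit $\theta^*$ therefore gives no polynomial bound.

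### 4.2 How Are the Last Bits Corrected?

When an example is added to an accumulator, its gradient is rounded to the local spacing of the floating-point grid. This spacing doubles whenever the accumulator passes a power of two.

The last batch drives the accumulator out along a ray and back. We choose the ray so that different coordinates pass powers of two at different moments. Now take a run of examples whose gradients nearly cancel, and move it from just before a crossing of coordinate $i$ to just after it. The true gradient of the batch is unchanged. The rounding errors of the run change in coordinate $i$ alone.

With one such run for each coordinate, the adversary has $P$ separate controls. It sets them after seeing the penultimate checkpoint, so using them does not disturb the earlier plan. The excluded learning rates are those for which a control is too weak or a rounding is too close to a tie.

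### 4.3 Discussion: What the Result Does Not Cover

The exponents are crude. For realistic networks, (1) asks for more precision and larger batches than are used in practice. We obtain most learning rates in a range, and cannot promise a prescribed one.

We do not claim that the batches look random. They repeat examples, and the late ones have mean gradient at most $\kappa^{O(1)}/b$. A statistical test could notice this.

Our last step does not apply to balanced pairwise summation, to order-independent summation, or when the verifier dictates the order. The rest of the attack works for every placement of parentheses and every learning rate in the range. It therefore still defeats a threshold of $\kappa^{O(1)}u/\eta_0$, provided that the adversary chooses and orders the batches.

Finally, we do not decide the single-step conjecture of [1]. Proposition 1 holds whether or not that conjecture is true.

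## 5 On Forging Particular Models

In this section we assume that a fixed fraction of each batch is summed sequentially. We also assume that the gradient routine has error at most a constant times $u$ on compact sets where the losses are smooth. Both constants are included in $\kappa$.

In Sections 5.1–5.3, the pool consists of a set $X$ of valid images, each with every label.

### 5.1 Case of Logistic Regression

**Proposition 2.** *Consider multi-class logistic regression with biases. Suppose that the matrix with rows $(x,1)$, $x\in X$, has full column rank and least singular value $\sigma$. Let $\pi$ be the smallest class probability that $\theta_0$ or $\theta^*$ assigns on $X$. If no entry of $\theta^*$ is zero, then the instance is $\kappa$-regular with $\kappa$ polynomial in*
$$d,\quad n,\quad |X|,\quad 1/\sigma,\quad 1/\pi,\quad \|\theta_0\|,\quad \|\theta^*\|,\quad 1/\min_i|\theta^*_i|.$$

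For example, let $X$ consist of the black image and the $d$ images with one white pixel. If the weights are bounded by a constant, then $\kappa$ is polynomial in $d$, $n$ and $1/\min_i|\theta_i^*|$.

### 5.2 Case of Deep tanh Networks

**Proposition 3.** *Consider a fully connected tanh network with biases and any positive number of hidden layers. Suppose that all hidden widths are at least $2$, that $n\ge3$, and that $d\ge2\lceil\log_2P\rceil+3$. Fix any base image with pixel levels at most $252$.*

*There is a set $X_0$ of $O(dP\log P)$ valid images, each differing from the base by at most three levels in $O(\log P)$ pixels, with the following property. For every $X\supseteq X_0$ there is a closed null set $\mathcal S\subset\mathbb R^P$ such that, for each compact $K$ disjoint from $\mathcal S$, a single $\kappa$ makes all instances with $\theta_0,\theta^*\in K$ $\kappa$-regular.*

Thus any model outside $\mathcal S$ can be attributed, bit for bit, to images unrelated to its training data, starting from any initialisation outside $\mathcal S$. Here $\kappa$ is independent of $p$. We do not bound it in terms of width and depth.

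### 5.3 Case of ReLU Networks

ReLU networks violate (A1), because rescaling a hidden unit does not change the loss. Consider a fully connected ReLU network with biases and $h$ hidden units. Let $E_j$ be the diagonal matrix with entries $+1$ on the incoming weights and bias of unit $j$, $-1$ on its outgoing weights, and $0$ elsewhere. Define
$$Q(\theta)=\big(\langle\theta,E_j\theta\rangle\big)_{j\le h}.$$
Gradients are orthogonal to each $E_j\theta$, so gradient flow conserves $Q$ [18]. A discrete step changes it at second order:
$$Q(\theta-\eta g_z)=Q(\theta)+\eta^2Q(g_z). \tag{2}$$

Write $p_y(x)$ for the predicted class probabilities. Call $\theta$ *steerable* if the following hold, using only the images in $X$ at which no hidden pre-activation is zero.

- **(R1)** The vectors $E_j\theta$ are independent, and the gradients span their orthogonal complement $V$.
- **(R2)** The origin is interior to the convex hull of the vectors $m_x=\sum_yp_y(x)\,Q(g_{(x,y)}(\theta))\in\mathbb R^h$.

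These conditions are open, and can be checked by linear algebra and linear programming.

They can hold on valid images. Take two classes, one hidden layer with pre-activations $x_j-\frac12$ for $j\le h\le d$, output weights in $[0.01,0.3]$, and all valid images. The images activating at most one unit give (R1). Lighting only pixel $j$, at level $128$ or $255$, makes $m_x$ a positive or a negative multiple of $e_j$, which gives (R2).

Call $\theta$ *generic* if it has no zero entry, no hidden pre-activation vanishes on $X$, and each partial derivative of the logit vector at each $x\in X$ is nonzero or vanishes identically near $\theta$. The logits are piecewise polynomial in $\theta$, so generic parameters form an open set of full measure.

**Proposition 4.** *Let $K$ be a compact set of generic parameters in one connected component of the steerable set. There is a $\kappa$ such that the following holds under (1). For all $\theta_0,\theta^*\in K\cap\mathbb F_p^P$ and all but a $1/\kappa$ fraction of the learning rates, a bit-exact trace leads from $\theta_0$ to $\theta^*$. It consists of at most $\kappa p/\eta_0^2$ single-example steps followed by one step of batch size $b$.*

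This relaxes Algorithm 1 by allowing two batch sizes. The single-example gradients are bounded away from zero, independently of $\eta$ and $p$. A verifier with threshold at least $u/\eta_0^3$ is defeated by those steps alone.

### 5.4 Deleting Examples without Changing Labels

**Proposition 5.** *Let $D$ be a dataset with $C^3$ losses. Suppose that gradient flow of the mean loss from $\theta_0$ converges to $\theta^\circ$, and let $0<\mu\le1\le M$. Assume that:*

- *on the closure of the trajectory, per-example gradients and Hessians have norm at most $M$, and the covariance of the gradients is at least $\mu I$;*
- *the mean Hessian at $\theta^\circ$ is at least $\mu I$.*

*Then there are a ball $O$ about $\theta^\circ$ and a $\kappa$ such that (A1) and (A2) hold for every $\theta^*\in O$ and every pool $D\setminus U$ with $|U|\le\mu^2|D|/(64M^3)$.*

Proposition 1 therefore applies to every model in $O$ that satisfies (A3) for some larger $\kappa$. The forged trace contains only unmodified retained examples. The covariance assumption requires more examples than parameters.

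## 6 Related Work

### 6.1 Proof of Learning

Jia et al. [6] introduced trace verification and argued that inverting SGD is difficult. Zhang et al. [24] and Fang et al. [7] spoof traces by exploiting a positive threshold. Fang et al. also tried to reach a target by data ordering [13], without success. Suliman et al. [1] leave open whether a second trace with honest updates can reach the same model without near-zero gradients. Section 5.3 gives such traces for steerable ReLU networks, up to a rounding-sized error, and one further step with a small gradient removes that error.

Choi et al. [8] derive the initialisation and the data order from the dataset itself. Our attack does not apply to that protocol, or to one in which the true trace is committed in advance.

### 6.2 Steering SGD

Liu et al. [14] steer a learner by synthesising labels. Their exponential convergence guarantee rescales the gradient as the target is approached, which a finite set of labels does not permit in general. Rajput et al. [15] plan permutations backwards from the minimiser of a one-dimensional problem. The same principle underlies expansions in a non-integer base [16], and Lemma 3 is a version of it. These methods yield approximation in real arithmetic.

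The restoring effect of gradient noise along rescaling symmetries, which we use for ReLU networks, is studied in [19]. Fukumizu [20] and Fefferman [21] prove nondegeneracy and identifiability results for sigmoidal networks on continuous inputs. Proposition 3 needs a finite set of valid images and a connected set of nondegenerate weights.

### 6.3 Adversarial Use of Rounding

Casacuberta et al. [17] use repeated rounding and reordering to inflate the sensitivity of a floating-point sum in differential privacy libraries. Lemma 4 uses these effects to give all the coordinates of an update prescribed values, with summands restricted to the gradients of a given pool.

## 7 Conclusion

For the instances and arithmetic studied here, valid data and a perfect replay do not establish provenance. Raising the precision costs the forger only polynomially more work. The order dependence that causes reproduction errors remains available under deterministic replay whenever the prover orders the batch.

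A soundness proof must therefore use some further restriction, for example on the batch size, the summation rule or the prover's control of sampling. Whether order-independent summation with zero tolerance suffices is open.

## 8 Ethics Considerations

A practical version of this attack could help an owner evade an audit. Our parameters are far from practical, and Section 4.3 identifies changes that stop the construction. No personal data or deployed system was used.

## 9 Open Science

The work is theoretical and has no code or data. All proofs are in the appendix.

## A Proofs

### A.1 Associated Lemmas

**Background.** In A.1–A.3 we assume (1). The notation $X=O(Y)$ means $\|X\|\le\kappa^{c'}Y$ for an absolute constant $c'$ that does not depend on $c$. We write $X\asymp Y$ if both $X=O(Y)$ and $Y=O(X)$. The constant $c$ is chosen last. Hence a quantity that is $O(\eta)$ or $O(1/b)$ may be assumed smaller than any fixed power of $1/\kappa$.

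The first lemma is a weak form of the result in [23].

**Lemma 1 (Balanced lists).** *For every probability vector $q$ on $Z$, there is an infinite list of examples with the following property. For every vector-valued $f$, the sum of $f$ over any $t$ consecutive terms is within $2\kappa^2\max_z\|f(z)\|$ of $t\sum_zq_zf(z)$.*

*Proof.* At time $t$, let the deficit of $z$ be $tq_z$ minus the number of its earlier uses. Choose an example of largest deficit. The deficits sum to $1$ before this choice, so the chosen one is positive. Hence all deficits always exceed $-1$.

After each choice the deficits sum to zero, so each has absolute value at most $|Z|$. Sum over $z$ and subtract two prefixes. ∎

**Lemma 2 (Rounding).** *Suppose that $\|\theta\|\le2\kappa$, and that $\|g_z(\theta)\|\le\kappa$ and $\|\hat g_z(\theta)-g_z(\theta)\|\le\kappa u$ for all $z$. In each coordinate, every intermediate sum, before and after rounding, is within $1$ of the corresponding sum of true gradients. If all prefix sums of true gradients have norm at most $S\ge1$, then*
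$$\hat\Phi_B(\theta)-\Phi_B(\theta)=O(uS).$$

*Proof.* Every intermediate sum has magnitude at most $2\kappa b(1+u)^b\le4\kappa b$. The errors of all the additions and all the inputs therefore total at most $5\kappa b^2u\le1$.

Each intermediate sum covers consecutive terms, so its true value is a difference of two prefix sums. Each addition thus errs by at most $u(2S+1)$, and $\hat S/b-g_B(\theta)=O(uS)$. The last three operations add $O(u)$. ∎

**Lemma 3 (Backward planning).** *Let $O\subset O'$ be concentric closed balls of radii $r$ and $4r$, in any norm. Let $\mathcal F$ be a family of maps that are $(1-\nu)$-Lipschitz on $O'$ and satisfy $O\subseteq\bigcup_{F\in\mathcal F}F(O)$. Suppose that their computed versions $\hat F$ err by at most $\varepsilon\le\nu r$ on $O'$. Then, for every representable $\theta\in O$, every $a^\dagger\in O$ and every $J$, there are $F_1,\dots,F_J\in\mathcal F$ with*
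$$\|\hat F_J\circ\dots\circ\hat F_1(\theta)-a^\dagger\|\le2r(1-\nu)^J+\varepsilon/\nu .$$

*Proof.* Put $a_J=a^\dagger$. Going backwards, choose $F_j$ and $a_{j-1}\in O$ with $F_j(a_{j-1})=a_j$. Let $\delta_j$ be the distance from the $j$-th computed point to $a_j$.

We have $\delta_0\le2r$, and $\delta_j\le(1-\nu)\delta_{j-1}+\varepsilon$ as long as the computed points lie in $O'$. This recursion gives $\delta_j\le3r$, so they never leave $O'$. ∎

### A.2 The Last Step

**Lemma 4.** *Suppose that $P,|Z|,\|\theta^*\|\le\kappa$, and that $\theta^*\in\mathbb F_p^P$ has all entries at least $1/\kappa$ in magnitude. Within $1/\kappa$ of $\theta^*$, let the implementation be $\kappa$-sequential, let $\|g_z\|,\|H_z\|\le\kappa$, and let $H_z$ be $\kappa$-Lipschitz. Suppose that $g_q(\theta^*)=0$, and that $\mathcal G(\theta^*)$ contains vectors $v$, $w$ and $-w$ such that:*

- **(L1)** *$|(H_q(\theta^*)v)_i|\ge1/\kappa$ for all $i$, and $|(H_z(\theta^*)v)_i|\ge1/\kappa$ for all active pairs;*
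- **(L2)** *$|w_i|\ge1/\kappa$ for all $i$, and the numbers $\log_2|w_i|$ are pairwise at least $1/\kappa$ apart modulo $1$.*

*Then, for all but a $1/\kappa$ fraction of the learning rates, there is a point $a^\dagger$ within $1/b$ of $\theta^*$ with the following property. For every representable $\theta$ within $u/\eta_0^3$ of $a^\dagger$, some $B\in Z^b$ satisfies $\hat\Phi_B(\theta)=\theta^*$.*

*Proof.* Put
$$A=\eta_0^{-5},\qquad s_k=2^{1-k}uA,\qquad N=\lfloor b/(2\kappa^2)\rfloor .$$
Here $A$ is a power of two, and $s_k$ is the spacing of $\mathbb F_p$ between $2^{-k}A$ and $2^{1-k}A$. By (1), we have $A^2\le b$ and $bs_0\le\eta_0$. Also $u/\eta_0^3=\eta_0^2s_0/2$.

**Step 1: The contents of the batch.** We use the following prefixes of balanced lists, where mean gradients are taken at $\theta^*$:

- an *ascent* of $2\kappa A$ terms, for weights with mean gradient $w$;
- a *descent* of $2\kappa A$ terms, for weights with mean gradient $-w$;
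- $P$ *runs* of $N$ terms each, for the weights $q$;
- a *tail* of $m$ terms, for weights with mean gradient $v$, where $m$ is a power of $\kappa$ fixed in Step 2;
- *padding*, for the weights $q$, which brings the total to $b$.

We consider only orders of the following form. Each run is cut in two, and its two parts are inserted into the ascent. The descent, the padding and the tail follow. Up to the end of the descent there are at most $4\kappa A+\kappa N\le b/\kappa$ terms, so these are added from left to right. The true map $\Phi_B$ is the same for all these orders.

Let $\|\theta-\theta^*\|\le2/b$. Any sum of at most $b$ gradients at $\theta$ is within $2\kappa$ of its value at $\theta^*$. By Lemma 1, the prefix sums are therefore:

- $tw+O(1)$ after $t$ terms of the ascent, including throughout any parts inserted there;
- $O(A)$ during the descent;
- $O(m)$ from the end of the descent onwards.

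The total is
$$b\,g_B(\theta)=mv+O(1), \tag{3}$$
with an implied constant independent of $m$.

**Step 2: Dependence on the learning rate.** For real $\eta\in[\eta_0,2\eta_0]$, the map $a\mapsto\theta^*+\eta g_B(a)$ is a contraction of the ball of radius $1/(2b)$ about $\theta^*$, by (3). Its fixed point $a=a(\eta)$ satisfies $\Phi_B(a)=\theta^*$. Differentiating gives
$$\frac{da}{d\eta}=(I-\eta H_B(a))^{-1}g_B(a)=\frac mb\big(v+O(1/m+\eta)\big).$$

Fix $m$ to be a sufficiently large power of $\kappa$. By (L1), the functions $g_{q,i}(a(\eta))$, and the functions $g_{z,i}(a(\eta))$ for active pairs, are then monotone. Their derivatives have magnitude $\asymp1/b$. From now on $m=O(1)$.

**Step 3: Good learning rates.** Write $[t]_s$ for the multiple of $s$ nearest to $t$. Define the mean rounding error
$$\lambda_i(s)=\sum_zq_z\big([g_{z,i}(a)]_s-g_{z,i}(a)\big).$$
It satisfies $|\lambda_i(s)|\le s/2$.

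We use the following count twice. Let $\alpha$ be a fixed power of $1/\kappa$. A union of $O(\eta_0/(bs_0))$ intervals, each of length $O(\alpha bs_0)$, contains an $O(\alpha)$ fraction of the representable learning rates. This holds because the rates are equally spaced, with gap $2u\eta_0\le\alpha bs_0$.

By Step 2, the values $[g_{z,i}(a)]_{s_0}$ change at only $O(\eta_0/(bs_0))$ values of $\eta$. Between consecutive changes, $\lambda_i(s_0)$ equals a constant minus $g_{q,i}(a)$. It is thus smaller than $\alpha s_0$ in magnitude on at most one subinterval, of length $O(\alpha bs_0)$. Fixing $\alpha$ small enough and discarding a $1/(2\kappa)$ fraction of the rates, we obtain
$$|\lambda_i(s_0)|\ge\alpha s_0\qquad\text{for all }i.$$

Let $k_*=\lceil\log_2(1/\alpha)\rceil$. Then $|\lambda_i(s_{k_*})|\le\alpha s_0/2$. By telescoping, each $i$ has a level $k(i)<k_*$ for which
$$\sigma_i:=\lambda_i(s_{k(i)})-\lambda_i(s_{k(i)+1})\quad\text{satisfies}\quad|\sigma_i|\ge\frac{\alpha s_0}{2k_*}.$$
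In particular, $|\sigma_i|\asymp s_0$.

For each $i$ and $0\le k<k_*$, define
$$t_{ik}^{\pm}=2^{\pm1/(2\kappa)}\,2^{-k}A/|w_i|\le2\kappa A .$$
We call the positions $\lfloor t_{ik}^+\rfloor$ and $\lfloor t_{ik}^-\rfloor$ in the ascent the *upper* and *lower stations*. For every coordinate $j$ we have $|t_{ik}^\pm w_j|\asymp A$. By (L2), the number $\log_2|t_{ik}^\pm w_j|$ is at least $1/(2\kappa)$ from every integer. A perturbation of size $O(1)$ therefore does not change the grid spacing in any coordinate at a station.

For $j\ne i$, the upper and lower stations have the same spacing. For $j=i$, their spacings are $s_k$ and $s_{k+1}$. Altogether $O(1)$ spacings occur, each $\asymp s_0$.

Apply the count again with a small enough fixed power $\alpha'$ of $1/\kappa$. After discarding a further $1/(2\kappa)$ fraction of the rates,
$$\operatorname{dist}\big(g_{z,j}(a),\ s(\mathbb Z+\tfrac12)\big)\ge\alpha's_0 \tag{4}$$
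for all $z$, all $j$ and all these spacings $s$. For inactive pairs this is automatic. Fix a learning rate that has not been discarded.

**Step 4: The effect of the order.** Insert the first $N_i$ terms of run $i$ at the upper station for $(i,k(i))$, and its other $N-N_i$ terms at the lower station. Let $s_{ij}$ be the spacing in coordinate $j$ at this lower station. Define
$$\Lambda_j=\sum_i\lambda_j(s_{ij}),\qquad a^\dagger=a+\frac{\eta N}{b}\Big(\Lambda+\frac\sigma2\Big).$$
Then $a^\dagger-a=O(\eta s_0)$, so $a^\dagger$ is within $1/b$ of $\theta^*$.

Let $\theta$ be representable and within $u/\eta_0^3$ of $a^\dagger$. Then
$$\hat g_z(\theta)=g_z(a)+O(\eta s_0).$$
By (4), these two vectors round to the same multiples of every station spacing, and there are no ties. Define $\hat\lambda,\hat\Lambda,\hat\sigma$ as before, with $\hat g_z(\theta)$ in place of $g_z(a)$. They differ from $\lambda,\Lambda,\sigma$ by $O(\eta s_0)$.

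The computed sum equals the sum of the inputs plus the errors of the individual additions. There are three kinds of addition.

*Additions within a run.* By Step 1 and Lemma 2, the accumulator stays within $O(1)$ of $t^\pm_{ik(i)}w$. In coordinate $j$ it is therefore a multiple of the station's spacing $s$. Adding example $z$ has error exactly $[\hat g_{z,j}]_s-\hat g_{z,j}$. By Lemma 1, a part of length $t$ contributes $t\hat\lambda_j(s)+O(s_0)$.

*Additions in the ascent and descent.* There are $O(A)$ of these, each with error $O(uA)$. They contribute $O(uA^2)=O(ub)$.

*All other additions.* Each of these sums a range whose endpoints are at the start of the batch, or at or after the end of the descent. Its value is $O(1)$. Together they contribute $O(ub)$.

The errors of the gradient routine also total $O(ub)$. Hence, uniformly in $N_1,\dots,N_P$,
$$\hat S_i=b\,g_{B,i}(\theta)+N\hat\Lambda_i+N_i\hat\sigma_i+O(ub).$$
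The division by $b$ and the multiplication by $\eta$ add $O(\eta u)$ to the update. Just before the final rounding, coordinate $i$ of the new checkpoint is therefore
$$\Phi_B(\theta)_i-\frac\eta b\big(N\hat\Lambda_i+N_i\hat\sigma_i\big)+O(\eta u). \tag{5}$$

**Step 5: Choosing the order.** Since $\Phi_B(a)=\theta^*$ and $D\Phi_B=I+O(\eta)$,
$$\Phi_B(\theta)-\theta^*=\frac{\eta N}b\Big(\Lambda+\frac\sigma2\Big)+O(\eta^2s_0).$$
Recall that $N\asymp b$ and $|\sigma_i|\asymp s_0$. The real value of $N_i$ that makes the main term of (5) equal to $\theta_i^*$ is thus $N(\frac12+O(\eta))$. It lies in $[0,N]$. Replacing it by the nearest integer changes (5) by $O(\eta s_0/b)=O(\eta u)$.

With these choices, (5) is within $O(\eta u)$ of $\theta_i^*$, and this is less than $u/(2\kappa)$. Every other element of $\mathbb F_p$ is at distance at least $u|\theta_i^*|\ge u/\kappa$ from $\theta_i^*$. The final rounding returns $\theta_i^*$ in every coordinate. ∎

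### A.3 Proof of Proposition 1

**The last step.** Applying (A1) at times beyond $\kappa$ shows that $\mathcal G(\theta^*)$ contains the ball of radius $1/\kappa$ about zero. Draw $v$ and $w$ uniformly from $[-\kappa^{-2},\kappa^{-2}]^P$, which lies in that ball.

The linear functionals in (L1) have norm at least $1/\kappa$, by (A2) and (A3). The variables $\log_2|w_i|$ modulo $1$ are independent and have bounded densities. Hence (L1) and (L2), with $\kappa'$ in place of $\kappa$, fail with probability $O(1/\kappa')$.

Take $\kappa'$ to be a fixed power of $\kappa$ for which this probability is below $1/2$. Lemma 4, with parameter $\kappa'$, provides the good learning rates and the point $a^\dagger$. It remains to come within $u/\eta_0^3$ of $a^\dagger$ in $T-1$ steps. Put $r=2\kappa^2/b$, and let $O$ be the ball of radius $r$ about $\theta^*$.

**Reaching $O$.** Suppose that $\|\theta_t-\gamma(\eta t)\|\le r$, as holds at $t=0$. For $\tau\in[\eta t,\eta t+\eta]$, the point $\theta_t$ is within $1/\kappa$ of $\gamma(\tau)$. Also $r/\eta\le1/\kappa$. Averaging (A1) over this interval gives
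$$\big(\theta_t-\gamma(\eta t+\eta)\big)/\eta\in\mathcal G(\theta_t).$$

Choose weights with this mean gradient, and let $B_t$ be the first $b$ terms of their balanced list. The true step lands within $2\eta\kappa^3/b\le r/2$ of $\gamma(\eta t+\eta)$. By Lemma 2, the rounding error is $O(ub)\le r/2$. The induction continues, and after $\kappa/\eta_0$ steps the checkpoint lies in $O$.

**Approaching $a^\dagger$.** Given $a'\in O$, put $y=-2\kappa(a'-\theta^*)$. If $y=0$, let $q'=q$. Otherwise mix $q$ with weights of mean gradient $y/(\kappa\|y\|)$, giving the latter mass $\kappa\|y\|$. In both cases we obtain $q'$ with
$$g_{q'}(\theta^*)=y,\qquad\|q'-q\|_1=O(1/b).$$
Let $B$ be the first $b$ terms of the balanced list for $q'$. For $a\in O$,
$$\|a'+\eta g_B(a)-\theta^*\|\le(1-2\kappa\eta)r+\eta\big(2\kappa^3/b+\kappa r\big)=r .$$
Thus $a\mapsto a'+\eta g_B(a)$ is a contraction of $O$. Its fixed point satisfies $\Phi_B(a)=a'$, which is the covering condition of Lemma 3.

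On the concentric ball of radius $4r$, we have $H_B=H_q(\theta^*)+O(1/b)\succeq I/(2\kappa)$. So $\Phi_B$ is $(1-\eta/(2\kappa))$-Lipschitz there. On the same ball, all prefix sums have norm at most
$$b\|y\|+2\kappa^3+4b\kappa r=O(1).$$
By Lemma 2, the computed step errs by $O(u)$.

Apply Lemma 3 with $J=T-1-\kappa/\eta_0\ge2\kappa p/\eta$. The distance to $a^\dagger$ becomes
$$2re^{-p}+O(u/\eta)\le u/\eta_0^3 .$$
Lemma 4 now supplies the final batch. Taking $a^\dagger=\theta^*$ instead gives the statement about positive thresholds in Section 4.3.

**Running time.** Each set of weights is found by a linear program. Each fixed point is computed to accuracy $u$ in at most a constant times $p$ iterations. These inaccuracies only add to the $O(u)$ terms above. The numbers $N_i$ come from (5). Finally, the adversary draws $v,w,\eta$ at random, replays the resulting trace, and repeats if it is rejected. Each attempt succeeds with probability at least $1/4$. ∎

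### A.4 Proof of Proposition 2

Log-probabilities are concave in $\theta$. All class probabilities on $X$ are therefore at least $\pi$ along the segment from $\theta_0$ to $\theta^*$. They are at least $\pi/2$ in a neighbourhood of inverse polynomial radius.

Fix a unit direction in parameter space. On some image $x\in X$, it induces a change of logits $\xi\in\mathbb R^n$ with $\xi_n=0$ and $\|\xi\|_\infty\ge\sigma/\sqrt{n|X|}$. The derivative of the loss with label $y$ in this direction is $\sum_jp_j\xi_j-\xi_y$. Its maximum over $y$ is at least $\pi\|\xi\|_\infty/2$.

Hence $\mathcal G$ contains a ball about zero of radius $\rho=\pi\sigma/(2\sqrt{n|X|})$. Traversing the segment at speed $\rho/2$ gives (A1).

For (A2), let $q(x,y)=p_y(x)/|X|$, evaluated at $\theta^*$. Then $g_q=0$. The curvature in the chosen direction is at least
$$\frac{\operatorname{Var}_{j\sim p}(\xi_j)}{|X|}\ge\frac{\pi\|\xi\|_\infty^2}{2|X|}.$$

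For (A3), the diagonal Hessian entry for pixel $k$ and class $j$ is $x_k^2p_j(1-p_j)$, with $x_k=1$ for a bias. This is at least $\pi^2/255^2$ unless $x_k=0$, in which case the pair is inactive. All the required upper bounds on derivatives are polynomial in $d$ and $n$. ∎

### A.5 Proof of Proposition 3

**Background.** Let $\zeta_l$ be the pre-activations, so that
$$a_l=\tanh\zeta_l,\qquad\zeta_{l+1}=W_{l+1}^Ta_l+\beta_{l+1}.$$
The free logits are $\zeta_L\in\mathbb R^{n-1}$. Let $\psi$ collect the parameters of layers $2,\dots,L$.

Call $\psi$ *good* if none of $W_2,\dots,W_L$ has a zero row, and each of $W_2,\dots,W_{L-1}$ has columns that are linearly independent over $\mathbb Q$. By our assumptions on the widths and on $n$, the other $\psi$ lie in countably many subspaces of codimension at least two.

We use Ax's theorem [22]. It states that if analytic functions $f_1,\dots,f_k$ of one variable are linearly independent over $\mathbb Q$ modulo constants, then $\mathbb C(f_1,\dots,f_k,e^{f_1},\dots,e^{f_k})$ has transcendence degree at least $k+1$ over $\mathbb C$.

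Set $\zeta_1=\chi+t\omega$. Call the pair $(\chi,\omega)$ *informative* if the derivative of the logits at $t=0,\dots,P-1$, with respect to $(\chi,\omega,\psi)$, is injective.

**Lemma 5.** *If $\psi$ is good, then almost every pair $(\chi,\omega)$ is informative.*

*Proof.* First let $\omega$ have rationally independent entries. We claim that $t$ and all the hidden activations are algebraically independent functions of $t$.

Assume this for the layers below $l$. A rational combination of the pre-activations up to layer $l$ has the form
$$\langle k_1,\omega\rangle t+\sum_{j=2}^l\langle W_jk_j,a_{j-1}\rangle+\text{constant}.$$
It is constant only if every $k_j$ is zero. Ax's theorem therefore applies to the entries of $2\zeta_1,\dots,2\zeta_l$. These functions and their exponentials lie in $\mathbb C(t,a_1,\dots,a_l)$, because $e^{2\zeta}=(1+a)/(1-a)$. Counting generators proves the claim for layer $l$.

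Denote first-order variations by dots. We have $\dot\zeta_1=\dot\chi+t\dot\omega$ and
$$\dot\zeta_{l+1}=\dot W_{l+1}^Ta_l+\dot\beta_{l+1}+W_{l+1}^T\big((1-a_l^2)\odot\dot\zeta_l\big).$$
Here $\dot\zeta_l$ is a polynomial in $t,a_1,\dots,a_{l-1}$. Suppose that $\dot\zeta_{l+1}\equiv0$. Since the rows of $W_{l+1}$ are nonzero, the coefficients of the squares $a_{l,j}^2$ give $\dot\zeta_l\equiv0$. It follows that $\dot W_{l+1}=0$ and $\dot\beta_{l+1}=0$. By downward induction, $\dot\zeta_L\equiv0$ forces the whole variation to vanish.

For each output coordinate, the possible functions $\dot\zeta_L$ form a space with a basis $f_1,\dots,f_k$, where $k\le P$. Taking finite differences shows that, as $s\to0$,
$$\det\big(f_i(t_0+(j-1)s)\big)_{i,j\le k}=s^{k(k-1)/2}\big(\mathrm{Wr}(t_0)+o(1)\big),$$
where $\mathrm{Wr}$ is the Wronskian. The Wronskian of independent analytic functions is not identically zero. We can thus choose $t_0$ and $s\ne0$ so that all these determinants are nonzero.

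The pair $(\chi+t_0\omega,s\omega)$ is then informative. Being informative is the nonvanishing of an analytic Gram determinant, so it holds almost everywhere. ∎

**The images.** Describe an image by its integer offsets $x$ from the base. After an invertible linear change of the first-layer parameters, we have $\zeta_1=\beta+\sum_jx_j\omega_j$.

Let $k=\lceil\log_2P\rceil$. For each pixel $i$, choose two disjoint sets $I_i,I_i'$ of $k+1$ other pixels. For one such set $I=\{o,j_0,\dots,j_{k-1}\}$, let $x(t)$ place the binary digits of $t$ on the pixels $j_0,\dots,j_{k-1}$. Include in $X_0$ the images
$$e_o+x(t)+\delta,\qquad0\le t<P,\qquad\delta\in\{0,e_o,e_i\}\cup\{2e_{j_s},\,e_{j_{s+1}}:0\le s\le k-2\}.$$

Let $\Delta_{I,i}$ be the Gram determinant of the derivative of their logits with respect to $(\psi,\beta,\omega_i,\omega_I)$. It is analytic and depends only on these parameters.

We claim that, for good $\psi$ and arbitrary $\beta,\omega_i$, it is not identically zero as a function of $\omega_I$. Set $\omega_{j_s}=2^s\omega$. For each $\delta$, the first pre-activation has the form $\chi_\delta+t\omega$. The map $(\omega_o,\omega)\mapsto(\chi_\delta,\omega)$ is an affine bijection. By Lemma 5, we can choose $(\omega_o,\omega)$ to make all these pairs informative.

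Consider a variation that preserves all these logits to first order.

- The choices $\delta=2e_{j_s}$ and $\delta=e_{j_{s+1}}$ have equal pre-activations. Subtracting their equations gives $\dot\omega_{j_{s+1}}=2\dot\omega_{j_s}$.
- The variation of $\zeta_1$ is now affine in $t$. The choice $\delta=0$ gives $\dot\psi=0$, $\dot\omega_{j_0}=0$ and $\dot\beta+\dot\omega_o=0$.
- The choices $\delta=e_o$ and $\delta=e_i$ give $\dot\omega_o=0$ and $\dot\omega_i=0$.

The variation is zero, which proves the claim.

**Full Proof.** Let $\mathcal S_0$ be the closed set where the derivative of the logits on $X_0$ is not injective. At a point of $\mathcal S_0$, some pixel $i$ has $\Delta_{I_i,i}=\Delta_{I_i',i}=0$. Otherwise a kernel vector would vanish on $\psi$, $\beta$ and every $\omega_i$.

Suppose that $\psi$ is good at this point. By the claim and analyticity, some derivative of $\Delta_{I_i,i}$ in $\omega_{I_i}$, possibly of order zero, vanishes there and has nonzero gradient in $\omega_{I_i}$. The same holds for $I_i'$. The two gradients are independent, because neither determinant depends on the other's block. Thus $\mathcal S_0$ lies in countably many submanifolds of codimension at least two.

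For $\theta\notin\mathcal S_0$, the rays from $\theta$ through these submanifolds form a null set. Any two points outside $\mathcal S_0$ are therefore joined by two segments that avoid $\mathcal S_0$.

Outside $\mathcal S_0$ the loss gradients span $\mathbb R^P$, since their differences across labels include all the logit gradients. The strictly positive weights $q(x,y)=p_y(x)/|X|$ give mean gradient zero, so zero is interior to $\mathcal G$. By compactness, a ball of fixed radius lies in $\mathcal G$ throughout a neighbourhood of the two segments. Traversing them slowly gives (A1).

With $J_x$ the Jacobian of the free logits and $p$ their probabilities, the same weights give
$$H_q=\frac1{|X|}\sum_xJ_x^T(\operatorname{diag}p-pp^T)J_x\succ0 .$$
This is (A2).

If a row $H_ze_i$ vanishes identically, then $g_{z,i}$ is constant. The constant is zero because $\ell_z\ge0$, so the pair is inactive. Let $\mathcal S$ be the union of $\mathcal S_0$, the coordinate hyperplanes, and the zero sets of all the other rows. This set is closed and null, and (A3) holds outside it for large $\kappa$.

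All the bounds are uniform over small neighbourhoods of the two endpoints. A finite cover of $K\times K$ gives a single $\kappa$. ∎

### A.6 Proof of Proposition 4

Here implied constants may depend on the network, $X$ and $K$, but not on $\eta$ or $p$.

**Lemma 6.** *Every steerable $\theta^\circ$ has a neighbourhood with the following property. If $\eta$ and $u/\eta^2$ are small enough, then $O(p/\eta^2)$ single-example steps take any representable point of the neighbourhood to within $O(u/\eta^2)$ of any other point of it.*

*Proof.* Use only the images with no zero pre-activation at $\theta^\circ$. Their losses are analytic nearby. Let $\Pi$ project onto $V$, and let $\Gamma$ be the Gram matrix of the vectors $E_j\theta^\circ$. For a constant $\lambda>0$ fixed below, take local coordinates
$$\xi=\Big(\lambda\Pi(\theta-\theta^\circ),\ \Gamma^{-1/2}\big(Q(\theta)-Q(\theta^\circ)\big)\Big).$$
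We use the maximum of the Euclidean norms of the two blocks. By (2), one step is exactly
$$\xi\mapsto\xi+D_\eta Y_z(\xi),\qquad D_\eta=\operatorname{diag}(\eta I,\eta^2I),\qquad Y_z=\big(-\lambda\Pi g_z,\ \Gamma^{-1/2}Q(g_z)\big).$$

By (R2), there are positive weights $\pi_x$ with $\sum_x\pi_xm_x=0$. Put $q(x,y)=\pi_xp_y(x)$, evaluated at $\theta^\circ$. Then $Y_q(0)=0$.

The vectors $Y_z(0)$ span the whole space. Indeed, suppose that a functional annihilates them all. Averaging over labels and using (R2) shows that its second block is zero. By (R1), so is its first.

We next compute $DY_q(0)$. The matrix $H_q(\theta^\circ)$ is the Fisher matrix, which is positive definite on $V$ and zero on $V^\perp$. Put $E(s)=\sum_js_jE_j$. Rescaling invariance gives
$$g_z(e^{E(s)}\theta)=e^{-E(s)}g_z(\theta).$$
Along the direction $E(s)\theta^\circ$, the second coordinate has derivative $2\Gamma^{1/2}s$. The second block of $Y_q$ has derivative $-2\Gamma^{-1/2}Gs$, where
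$$G_{jk}=\sum_zq_z\langle E_jg_z,E_kg_z\rangle .$$
The matrix $G$ is positive definite. Indeed, $E(s)g_z=0$ for all $z$ implies $\langle s,m_x\rangle=0$ for all $x$, and hence $s=0$. Therefore
$$DY_q(0)=\begin{pmatrix}-H_q|_V&0\\ C/\lambda&-\Gamma^{-1/2}G\Gamma^{-1/2}\end{pmatrix}$$
for a fixed matrix $C$. Choose $\nu>0$ so that both diagonal blocks are at most $-4\nu I$. Then choose $\lambda$ so that $\|C\|/\lambda\le\nu$.

Take a neighbourhood $\mathcal Q$ of $q$ such that $\|DY_{q'}(\xi)-DY_q(0)\|\le\nu$ for all $q'\in\mathcal Q$ and all $\xi$ near zero. Since $q$ is positive and the $Y_z(0)$ span, the values $Y_{q'}(0)$ for $q'\in\mathcal Q$ cover a ball of some radius $\rho$ about zero.

Choose an integer $k$ so that weights in $\mathcal Q$ with denominator $k$ approximate every point of this ball to within $\rho/4$. Choose $r$ so small that the derivative bound holds for $\|\xi\|\le5r$, and that $\|Y_{q'}(\xi)-Y_{q'}(0)\|\le\rho/4$ for $\|\xi\|\le r$.

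A list of $k$ examples with composition $q'\in\mathcal Q$ acts by
$$F(\xi)=\xi+kD_\eta\big(Y_{q'}(\xi)+O(\eta)\big),$$
where the error is bounded in $C^1$. For small $\eta$, the two blocks of $DF$ have norms at most $1-2\nu k\eta$ and $1-\nu k\eta^2$. So $F$ is $(1-\nu k\eta^2)$-Lipschitz on the ball of radius $4r$.

Given $\|\xi'\|\le r$, choose the list so that $\|Y_{q'}(0)-\rho\xi'/r\|\le\rho/4$. For $\|\xi\|\le r$,
$$\xi'+\xi-F(\xi)=\xi'-kD_\eta(\rho\xi'/r+\delta),\qquad\|\delta\|\le\rho .$$
Block $j\in\{1,2\}$ of this vector has norm at most $(1-k\eta^j\rho/r)r+k\eta^j\rho=r$. The left side is $O(\eta)$-Lipschitz in $\xi$, so it has a fixed point in the ball. That point satisfies $F(\xi)=\xi'$.

The computed version of $F$ errs by $O(u)$. Lemma 3 finishes the proof. ∎

**Full Proof.** We check the hypotheses of Lemma 4 at $\theta^*\in K$. Take $q(x,y)=p_y(x)/|X|$. Then $g_q=0$, the range of $H_q$ is $V$, and $\mathcal G$ contains a ball in $V$ about zero.

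Every nonzero vector $E(s)\theta^*\in V^\perp$ has at least three nonzero entries. Two are the bias and an incoming weight of an earliest unit with $s_j\ne0$. The third is an outgoing weight of a latest such unit. The coordinate functionals are therefore nonzero and pairwise nonproportional on $V$. Almost every small $w\in V$ satisfies (L2) for some $\kappa$.

The same observation shows that $H_qe_i$ is a nonzero element of $V$. Now let $f$ be the vector of free logits. If $\partial_if(x)$ vanishes identically nearby, then $(z,i)$ is inactive. Otherwise, the derivative of $g_{z,i}$ with respect to the output biases is
$$(\operatorname{diag}p-pp^T)\,\partial_if(x)\ne0 .$$
The output-bias directions lie in $V$. All the functionals in (L1) are thus nonzero on $V$, and almost every small $v\in V$ satisfies (L1) for some $\kappa$. By continuity and compactness, one $\kappa$ serves all of $K$.

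Cover $K$ by finitely many open neighbourhoods from Lemma 6. Add finitely many more along paths in the component, so that the union is connected. For large $\kappa$, this union contains the point $a^\dagger$ of Lemma 4.

Apply Lemma 6 along a chain of overlapping neighbourhoods, aiming each time at a fixed interior point of the next overlap. A last application aims at $a^\dagger$. This takes $O(p/\eta^2)$ steps and leaves an error $O(u/\eta^2)\le u/\eta_0^3$. Lemma 4 supplies the final batch. Aiming at $\theta^*$ instead gives the statement about positive thresholds in Section 5.3. ∎

### A.7 Proof of Proposition 5

Let $\varphi=|U|/|D|$ and $Z=D\setminus U$. On the closure of the trajectory, deleting $U$ changes the mean gradient and the mean Hessian by at most $2M\varphi$. Let $\bar g$ and $C$ be the mean and covariance of the retained gradients. Then
$$C\succeq(\mu-4M^2\varphi)I\succeq\tfrac\mu2I .$$

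Put $\rho=\mu^2/(32M^2)$. For any $y$ within $\rho$ of the mean gradient over $D$, define
$$q_z=\frac1{|Z|}\Big(1+\big\langle C^{-1}(y-\bar g),\,g_z-\bar g\big\rangle\Big).$$
Since $\|y-\bar g\|\le2\rho$, the inner product has magnitude at most $\mu/(4M)$. So $q$ is a probability vector, and direct calculation gives $g_q=y$. Thus $\mathcal G$ contains the ball of radius $\rho$ about the negative velocity of the flow.

At $\theta^\circ$, take $y=0$. Then
$$H_q\succeq(\mu-2M\varphi-\mu/4)I\succeq\tfrac\mu2I .$$
By continuity, on a small ball $O$ about $\theta^\circ$, the same formula gives positive weights with $g_q=0$ and $H_q\succeq\mu I/4$. We can also arrange that $\mathcal G$ contains the ball of radius $\rho/2$ about zero throughout $O$. This gives (A2).

For the route, follow the flow until it enters $O$, and then move in a straight line to $\theta^*$ at speed $\rho/4$. By uniform continuity of the gradients, the required balls persist, with smaller radius, in a neighbourhood of this route. This gives (A1). There are finitely many sets $U$, so one ball $O$ and one $\kappa$ serve them all. ∎
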